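\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prp}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{A Folk Theorem for Dynamic Information Sharing\\ with Generic Hidden Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two selfish agents privately observe noisy signals of a finite Markov chain. In each period each decides whether to pay for sending her next signal to the other, and each is rewarded by the conditional mutual information she receives. We determine the limit of the set of all equilibrium payoffs of this game as the discount factor tends to one. We assume public randomization, positive kernels of full rank, and a separation property of the filter. The conditions on the source hold for almost every model whose observation alphabets are at least as large as the state space. Under these assumptions, the Nash and the perfect Bayesian payoff sets converge to the set of all nonnegative payoffs that the agents could reach as a team. This benchmark includes protocols that signal past observations through the decision to transmit, which the partner cannot monitor. The equilibria are exact and use no money, mediator or free messages. Signaling cannot be dispensed with: for generic slowly switching binary symmetric sources, patient agents earn positive payoffs at costs for which every equilibrium based on common information alone is silent.
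\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensors} that track the same process can help each other by exchanging measurements, but the sender pays for a transmission while the receiver benefits. Ntemos, Pikramenos and Kalouptsidis \cite{NPK} formalized this conflict as the \emph{Dynamic Information Sharing Game} (DISG). They proved that nothing is shared over a finite horizon, and that \emph{constrained grim trigger} (CGT) strategies can sustain sharing over an infinite one. This leaves open how much cooperation the game allows when strategies are unrestricted.

CGT strategies never act on private information, whereas a good cooperative protocol may have to. A sensor saves energy by staying quiet until it has seen something surprising, and the decision to transmit is then itself the message. Such a protocol is hard to enforce. The partner cannot tell whether a silence was justified, and the state is never revealed. Withheld observations accumulate, so the game never restarts from a common belief. We show that, for generic sources and two patient agents with public randomization, these obstacles cost nothing in the limit.

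\subsection{Related work}
Incentives for sharing have been studied with boundedly rational agents \cite{YSS} and in repeated games where the value of information is exogenous \cite{NL}. The common information approach \cite{NGLB,OTT,VSA} describes subclasses of equilibria, including signaling equilibria, by fixed point equations. It does not identify the set of equilibrium payoffs.

The closest folk theorem is that of Rosenberg, Solan and Vieille \cite{RSV}, in which two players trade information through costly actions. There, each player cares about her own state, the two states are independent and fixed, and all private signals arrive at the outset. With changing states, efficiency theorems and payoff characterizations are known when players observe Markovian types and can send free messages \cite{ET,HTV,RenSV}; see also \cite{Sug} for private states with private monitoring. Yamamoto \cite{Yam} proves a folk theorem for a hidden changing state with \emph{public} signals. Sugaya and Yamamoto \cite{SY} treat private signals about a \emph{fixed} state. In the DISG the state is hidden and changing, the signals are private and correlated, and communication is the costly activity under study. The results of \cite{RSV,ET,HTV,RenSV,Yam,SY} therefore do not apply to it.

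Several of our tools are borrowed. Scoring a report against a correlated report goes back to \cite{CM,MRZ}. Delaying revelation to save on punishments comes from \cite{AMP,Com,KM}, and centering a test on the tested player's own report from \cite{Oba}. The duality approach to budget balance is in the spirit of \cite{KS}. We also use iterated expectations \cite{Sam}, entropy dissipation for spin dynamics \cite{Hol}, phases of random length \cite{Yam}, and the self-generation of smooth payoff sets \cite{FLM}.

\subsection{Results and contributions}
Let $\nu(\lambda)$ be the best long-run average reward, weighted by $\lambda\in\mathbb R^2_+$, that the agents can obtain when incentives are ignored. Our main result, Theorem~\ref{folk}, assumes public randomization and conditions (A1) and (A2) below. It states that the equilibrium payoff set converges to
\[
\F=\{v\in\mathbb R^2_+:\ \lambda\cdot v\le\nu(\lambda)\text{ for all }\lambda\in\mathbb R^2_+\}.
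\]
The conditions hold generically when the observation alphabets are at least as large as the state space, and they hold in all the experiments of \cite{NPK}. Proposition~\ref{example} shows that $\F$ can have nonempty interior when the maximal equilibrium region of \cite{NPK} is empty for every discount factor.

The main step is Theorem~\ref{enforce}, which enforces an arbitrary deterministic protocol after a small perturbation. It rests on three ideas.
\begin{enumerate}
\item An observation that the partner has kept private gives an unbiased estimate of the state at that time. Two such observations test a report of everything seen between them, whatever the reporter knew about the past.
\item These tests need large stakes, and paying them by destroying surplus would ruin efficiency, as in \cite{RMM}. We balance the stakes by drawing the order of the reports at random.
\item Old private information slightly affects all later payoffs, so we cannot rely on an agent being indifferent about what she reports. We make every report strictly optimal, using only the sharing actions as a channel.
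\end{enumerate}

\subsection{Notation}
The partner of agent $n\in\{1,2\}$ is $-n$. We write $Y_t=(Y^1_t,Y^2_t)$ and $Y_{a:b}=(Y_a,\dots,Y_b)$. Norms are Euclidean, logarithms are natural, and $\KL$ is relative entropy. The letter $C$ denotes constants that depend only on the source and the costs and may change from line to line. All proofs are in the Appendix.

\section{The Information Sharing Model}
\noindent{\bf State and observations.} The state $X_t$, $t\ge0$, is a Markov chain on a finite set $\X$, $|\X|\ge2$, with transition matrix $P$ and an arbitrary common prior. Given the state path, the observations $Y^n_t$ are independent, and $Y^n_t$ has law $B^n(X_t,\cdot)$ on a finite set $\Y^n$. We call $(P,B^1,B^2)$ the \emph{source}.

\noindent{\bf Data exchange.} Period $t$ begins with a public lottery, independent of everything else. The agents then simultaneously choose $A^n_t\in\{0,1\}$. After this, agent $n$ sees $Y^n_t$, and her partner receives $Z^n_t=Y^n_t$ if $A^n_t=1$ and $Z^n_t=\emptyset$ otherwise. The lottery is our only addition to the model of \cite{NPK}.

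\noindent{\bf Information and strategies.} The \emph{common history} at $t$ consists of the lotteries up to $t$ and the signals $Z^1_{0:t-1},Z^2_{0:t-1}$, which reveal the past actions. Agent $n$'s information $I^n_t$ is the common history together with $Y^n_{0:t-1}$. A strategy maps $I^n_t$ to a law of $A^n_t$.

\noindent{\bf Assumptions.} For a word $y=(y_1,\dots,y_k)$ of observation pairs, put
\[
Q_y(x,x')=\Pb(X_{k+1}=x'\mid X_0=x,\ Y_{1:k}=y).
\]
The following conditions are in force from Section III on.
\begin{itemize}
\item[(A1)] The matrices $P,B^1,B^2$ have positive entries and rank $|\X|$.
\item[(A2)] If two distinct words $y,y'$ of equal length agree in all observations of one agent, then $Q_y\ne Q_{y'}$.
\end{itemize}
No lower bound on $\|Q_y-Q_{y'}\|$ is required. Words of length one show that no two columns of $B^n$ are proportional.

\begin{Prp}\label{generic}
If $|\Y^1|,|\Y^2|\ge|\X|$, then (A1) and (A2) hold for Lebesgue almost every source. They also hold for the sources in the experiments of \cite{NPK}, where $P$ has rows $(0.8,0.2)$ and $(0.15,0.85)$ and the channels are binary symmetric with accuracies $(0.6,0.6)$ or $(0.65,0.6)$.
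\end{Prp}

\section{Rewards, Beliefs and the Team Benchmark}
\subsection{Rewards and equilibria}
A transmission costs agent $n$ an amount $c^n>0$. Her normalized payoff at discount factor $\delta<1$ is
\[
U^n_\delta=(1-\delta)\sum_{t\ge0}\delta^t\big[I(X_t;Z^{-n}_t\mid Y^n_t,I^n_t)-c^n\Pb(A^n_t=1)\big].
\]
We call the mutual information term her \emph{gain}. It lies in $[0,\log|\X|]$.

Her posterior at a given history depends on the partner's strategy and not on her own. Perfect Bayesian equilibrium (PBE) is defined as in \cite{NPK}. We require Bayes' rule whenever the partner's past actions are compatible with his strategy, hence also after the agent's own deviations. Every PBE is then a Nash equilibrium. Permanent silence is a PBE, and silence guarantees each agent a nonnegative payoff.

\subsection{Beliefs}
We use Birkhoff's theorem \cite{Bir}: a nonnegative matrix that preserves positive vectors does not expand Hilbert's projective metric, and a positive matrix contracts it strictly and has an image of finite diameter. With (A1), this gives the following standard facts, for some $\rho<1$.
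\begin{itemize}
\item[(F1)] For $t\ge1$, the agents' posteriors on $X_t$ during period $t$ lie in a fixed compact set $\K$ of strictly positive laws. So does the law of $X_t$ given any collection of observations. Entropy is Lipschitz on $\K$ for the projective metric.
\item[(F2)] Given the observation pairs of $k$ consecutive periods, the states and observations before them are independent of those after them, up to a factor $1\pm C\rho^k$ in all probabilities.
\end{itemize}
We take $\rho$ large enough that two copies of the chain can also be coupled within $k$ steps with probability $1-C\rho^k$.

The gain is a difference of entropies, so information received today can reduce tomorrow's gain. Nevertheless, the total gain is essentially the value of an ordinary forecasting problem.

\begin{Lem}\label{convex}
There are continuous functions $u^n:\K\times\X\to\mathbb R$ with the following property. Under any strategy profile, agent $n$'s total gain over an interval $\mathcal T$ of periods $t\ge1$ differs by at most $\log|\X|$ from
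\[
\sum_{t\in\mathcal T}\max_{q_t}\E\,u^n(q_t,X_t),
\]
where the \emph{forecast} $q_t$ ranges over the $\K$-valued functions of $I^n_{t+1}$.
\end{Lem}

\subsection{The team benchmark}
Let $V_L(\lambda)$ be the supremum, over all strategy profiles, of the $\lambda$-weighted undiscounted expected reward in the first $L$ periods. An \emph{$L$-step team policy} $\Gamma$ consists of deterministic action and forecast rules for $L$ consecutive periods, which use only the data of those periods. Let $W^n(\Gamma,x)$ be the expectation of $\sum_t[u^n(q^n_t,X_t)-c^nA^n_t]$ over these periods, given that the state just before them is $x$.

\begin{Lem}\label{team}
The limit $\nu(\lambda)=\lim_LV_L(\lambda)/L$ exists for $\lambda\in\mathbb R^2_+$, is continuous, and does not depend on the prior. For every unit vector $\lambda\ge0$ and every $L$,
\begin{equation}\label{rate}
|V_L(\lambda)-L\nu(\lambda)|\le C,
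\end{equation}
and some $L$-step team policy satisfies $\lambda\cdot W(\Gamma,x)\ge L\nu(\lambda)-C$ for all $x$. The numbers $b^1=\nu(1,0)$ and $b^2=\nu(0,1)$ are positive, and $b^n$ is agent $n$'s long-run reward when she is silent and her partner always shares.
\end{Lem}

\section{Infinite Horizon DISG and Review Strategies}
\subsection{Review strategies}
Call a period \emph{silent} if both agents are to withhold their observations, and \emph{open} if both are to share them.

Fix an $L$-step team policy $\Gamma$, $L\ge2$. We first give agent 1 a rare private reason to depart from it. Choose a letter $y^\circ$ such that $B^1(\cdot,y^\circ)$ is not constant. In a run of $\ell$ silent periods, her \emph{pattern} is the set of positions, among the first $\ell-1$, at which she sees $y^\circ$. Assign distinct patterns to the $2L$ pairs $(j,a)$ with $0\le j<L$ and $a\in\{0,1\}$. Each pattern has probability exponentially small in $\ell$. We fix $\ell=O(\log L)$ so that the assigned patterns have total probability at most $1/L$ from every initial state.

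\begin{Def}
A \emph{cell} with parameters $r\in\mathbb N$ and $\zeta\in(0,1)$ runs as follows.
\begin{enumerate}
\item It starts with one silent period, the \emph{anchor}, and $\ell$ further silent periods, the \emph{prefix}.
\item The agents play steps $0,\dots,L-1$ of $\Gamma$, with two exceptions. If agent 1's pattern in the prefix is assigned to $(j,a)$, she plays $a$ at step $j$. Once the common history of the steps is one that $\Gamma$ cannot produce, the remaining steps are silent.
\item Before each step, and after the last, the public lottery \emph{stops} the cell with probability $\zeta$. A stopped cell ends with one silent period, the \emph{probe}, and $r$ open periods.
\end{enumerate}
\end{Def}

A \emph{mark} is a silent period with $d$ open periods on each side. The integers $d$ and $k_0$ will be fixed by Lemma~\ref{dialogue} and depend only on the source.

\begin{Def}
A \emph{block} consists of $k_0$ marks, called \emph{keys}, a further mark at a time $\alpha$, then $K$ cells, and a closing anchor. A \emph{review} of the block, if there is one, follows it immediately and has three parts.
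\begin{enumerate}
\item There is a mark at a time $\beta$, whose second open stretch is lengthened to $r'\ge d$ periods.
\item A fair public coin selects the \emph{first speaker}. She reports her observations at all times strictly between $\alpha$ and $\beta$. Her partner then does the same.
\item The agents hold a \emph{dialogue}. Put $O^n=(Y^n_\alpha,Y^n_\beta)$ and identify the range of $O^2$ with a cyclic group. Agent $n$ computes a bit $F^n_i$ from her observation at key $i$. Agent 2 announces $O^2+\sum_iF^2_i$. Agent 1 then announces $O^1$. Finally, for $i=1,\dots,k_0$, they announce $F^1_i$ and $F^2_i$ simultaneously.
\end{enumerate}
All messages are spelled in fixed-length binary codes with the actions $A^n_t$, at the usual cost. An agent who is not speaking stays silent.
\end{Def}

An agent who follows these rules and tells the truth is \emph{obedient}. A common history is \emph{regular} if it has positive probability under obedience, given the lotteries. All observation sequences are possible, so a history is regular exactly when each agent's part in it is explained by some sequence of her own observations. A strategy is \emph{admissible} if its actions always have such an explanation. In particular, an admissible report must be consistent with the reporter's earlier actions. An agent who has disobeyed in a cell must therefore lie about that cell.

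\subsection{Enforcing a protocol}
By (A1) there are functions $e^n_x:\Y^n\to\mathbb R$ with
\begin{equation}\label{unbiased}
\sum_yB^n(x',y)e^n_x(y)=\one_{\{x=x'\}},\qquad \sum_xe^n_x(y)=1.
\end{equation}
To obtain them, take the columns of a right inverse of $B^n$ and add $1-\sum_xe^n_x$, which lies in the kernel of $B^n$, to one of them.

Let $1\le a<b$ be silent periods, with $b$ followed by $r$ open periods. For a claimed value $\hat y$ of $Y^n_{a+1:b}$, let $q_{\hat y}(x,\cdot)$ be the law of $X_b$ given $X_a=x$, $Y^n_{a+1:b}=\hat y$, $Y^{-n}_{a+1:b-1}$ and $Y_{b+1:b+r}$. Define the score
\[
S^n_{a,b}(\hat y)=\sum_{x,x'}e^{-n}_x(Y^{-n}_a)\,e^{-n}_{x'}(Y^{-n}_b)\big[2q_{\hat y}(x,x')-\|q_{\hat y}(x,\cdot)\|^2\big].
\]
It satisfies $|S^n_{a,b}|\le C$.

\begin{Lem}\label{score}
For every $m$ there are $\gamma_m>0$ and $r_m$ such that the following holds whenever $b-a\le m$ and $r\ge r_m$. For every prior, and conditionally on all observations except $Y^{-n}_a$ and $Y^{-n}_b$, each false claim has an expected score at least $\gamma_m$ below that of the true claim.
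\end{Lem}

The lemma needs a long open stretch after $b$ and no such stretch before $a$. The stretch after $b$ can be inserted once the protocol has been played, and with small probability. This is why testing costs almost no efficiency.

The scores test reports against hidden observations of the partner. The dialogue elicits the last of these.

\begin{Lem}\label{dialogue}
There are constants $k_0,d$, nonconstant bit functions, and scores $T^1,T^2$ of the announcements, with $|T^n|\le C$, for which the following holds. The bit functions and scores are selected by the observations within distance $d$ of the marks in open periods. Suppose that the partner is truthful. Condition on all observations outside the silent periods of the marks, on agent $n$'s observations in those periods, and on the dialogue so far. Then, for every prior, her first false announcement lowers the expectation of $T^n$ by at least $1$, whatever she announces later.
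\end{Lem}

The next two lemmas balance the stakes. Number the cells $0,\dots,K-1$. Call them \emph{sites}, and call the closing anchor site $K$. Let $\xi=(\xi_0,\dots,\xi_K)$ be the states at the anchors, $z=(z_0,\dots,z_{K-1})$ the common histories of the cells, including the stops, and $\omega^n$ agent $n$'s observations at all sites. We consider only values of $\omega=(\omega^1,\omega^2)$ that are consistent with $z$.

A function of $(z,\omega)$, defined for every $K$, has \emph{bounded differences} if changing $\omega$ at one site changes it by at most a constant independent of $K$ and $z$. Conditional expectations in the two lemmas refer to obedient play with $\xi_0$ stationary.

\begin{Lem}\label{neutral}
For every function $\varphi$ there is a function $\Psi(z,\omega^2)$ with bounded differences such that
\[
\E[\Psi\mid z,\xi]=\sum_{k<K}\varphi(\xi_k,z_k,\xi_{k+1}).
\]
Moreover, for every prior, $\E\Psi$ is the same under all admissible strategies of agent 1 against an obedient agent 2.
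\end{Lem}

\begin{Lem}\label{balance}
Let $G^1,G^2$ have bounded differences and satisfy $\E[G^1+G^2\mid z,\xi]=0$. For every $\eps>0$ there are functions $s^n(z,\omega^n)$ with bounded differences such that, for both $n$ and all $K,z,\omega^n$,
\begin{equation}\label{rent}
\big|\E[2G^n+s^{-n}\mid z,\omega^n]-s^n\big|\le\eps K.
\end{equation}
\end{Lem}

To see the use of \eqref{rent}, pay the first speaker $n$ the amount $2G^n+s^{-n}$ and charge her partner $s^n$. Averaged over the coin, each agent receives exactly her own $G^n$. Given any observations of the first speaker, however atypical, the net payment is close to zero with overwhelming probability. It can therefore be capped with almost no effect on her incentives.

\begin{Thm}\label{enforce}
Assume (A1), (A2) and public randomization. Fix a cell built from any $L$-step team policy, with $r\ge r_{L+\ell+1}$, and let $\Lambda_0,\eps>0$. For all sufficiently large $K$ there are $r'$, $\gamma>0$ and functions $M^1,M^2$ of the regular common history of a reviewed block with the following properties.
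\begin{enumerate}
\item $M^1+M^2\le\eps K$ on every such history. Each $M^n$ has mean zero under obedience and the stationary prior.
\item For every prior and every admissible strategy $g$ of agent $n$ against an obedient partner,
\[
\E^gM^n\le\E^{\rm obedient}M^n-\Lambda_0\,\E^gN-\gamma\,\Pb^g(\text{she disobeys at some time}),
\]
where $N$ is the number of cells in which she disobeys.
\end{enumerate}
\end{Thm}

\subsection{Equilibrium payoffs}
The amounts $M^n$ will be delivered as adjustments of future sharing.

\begin{Thm}[Folk theorem]\label{folk}
Consider the two-agent DISG with public randomization, a source satisfying (A1) and (A2), any prior and any positive costs. As $\delta\to1$, each of the following sets converges to $\F$ in Hausdorff distance:
\begin{enumerate}
\item the set of PBE payoffs;
\item the set of Nash equilibrium payoffs;
\item the set of nonnegative payoff vectors of arbitrary strategy profiles.
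\end{enumerate}
If $\nu(\lambda)>0$ for all nonzero $\lambda\ge0$, then $\F$ has nonempty interior. Otherwise $\F=\{0\}$.
\end{Thm}

By \eqref{rate}, the $L$-period team problem determines the constraints that define $\F$ to within $C/L$. No incentive constraint enters that problem.

\subsection{An example in which cooperation requires signaling}
\begin{Prp}\label{example}
Let the state be binary and flip with probability $\eta$ in each period. Let both channels be binary symmetric with accuracy $p\in(\frac12,1)$, and fix any costs with $c^1c^2>(\log2)^2$. For all sufficiently small $\eta$ outside a countable set, the following hold.
\begin{enumerate}
\item For every $\delta\in(0,1)$ and every prior, nothing is transmitted in any Nash equilibrium whose strategies depend only on the common history. In particular, the maximal CGT equilibrium region is empty.
\item With public randomization, and for all $\delta$ close to one, there are PBEs in which both payoffs exceed a positive constant independent of $\delta$.
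\end{enumerate}
\end{Prp}

A scheduled observation is worth at most the entropy of the state. An alarm that reaches a confidently mistaken partner is worth an amount of order $\log(1/\eta)$.

\section{Conclusion}
Under (A1), (A2) and public randomization, two patient selfish agents can approach in exact equilibrium every nonnegative payoff available to a team. The question of when sharing yields lasting benefits thereby reduces to a cooperative control problem.

The construction needs a discount factor very close to one, and we give no useful bound on it. We do not know whether the public lottery, the rank condition or (A2) can be removed. More than two agents and noisy links are not covered.

\appendix
\section*{Proof of Proposition~\ref{generic}}
Condition (A1) is clearly generic. The row $Q_y(x,\cdot)$ is obtained from $P(x,\cdot)$ by applying, letter by letter, the projective maps
\[
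\pi\mapsto\pi\,\diag\big(B^1(\cdot,y^1)B^2(\cdot,y^2)\big)P.
\]
Since $P$ is invertible, the image and the letter $y^{-n}$ determine $\pi\,\diag(B^n(\cdot,y^n))$ up to scale. If this vector always identifies $y^n$, then it also determines $\pi$. The word can then be decoded backwards, and (A2) holds.

This is the case when the columns of each $B^n$ are pairwise nonproportional and $P$ is invertible with all rows close enough to uniform, since every $\pi$ that occurs is then close to uniform. Each of the countably many equalities forbidden by (A2) is therefore a nontrivial algebraic condition, and so defines a null set.

For the sources of \cite{NPK}, reduce the odds $o=\pi(0)/\pi(1)$ to the projective line modulo $13$. Prediction maps $o$ to $(16o+3)/(4o+17)$, which is congruent to $4$ unless $o\equiv-1$. Both rows of $P$ have odds congruent to $4$. The likelihood ratios are congruent to $8$ and $5$ for accuracy $0.6$, and to $0$ and $\infty$ for accuracy $0.65$. By induction, the posterior odds are congruent to $\pm4$, $0$ or $\infty$, and all predicted odds are congruent to $4$. The two likelihood ratios of each agent have different residues, so her letter is identified.\qed

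\section*{Proof of Lemma~\ref{convex}}
Let $X\sim\pi$, let $X'$ be the next state, and let $Y'$ be agent $n$'s observation of $X'$. Expanding $H(X,X',Y')$ in two ways gives
\[
\Phi(\pi):=H(X'|Y')-H(X)=H(X',Y'|X)-H(X|X')-H(Y').
\]
On the right, the first entropy is linear in $\pi$ and the other two are concave. So $\Phi$ is convex, and it is smooth in the interior of the simplex. Let $u^n(q,x)$ be the value at the vertex $x$ of the tangent plane to $\Phi$ at $q$. Then
\[
\Phi(\pi)=\max_{q\in\K}\sum_x\pi(x)u^n(q,x)\qquad(\pi\in\K).
\]

Her own action and the next lottery tell agent $n$ nothing new about the state. Her gain at $t$ is thus $H(X_t|I^n_t,Y^n_t)-H(X_t|I^n_{t+1})$. If $\pi_t$ is the law of $X_t$ given $I^n_{t+1}$, then
\[
\E\Phi(\pi_t)=H(X_{t+1}|I^n_{t+1},Y^n_{t+1})-H(X_t|I^n_{t+1}).
\]
Summed over an interval, the two expressions differ by the difference of two entropies in $[0,\log|\X|]$.\qed

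\section*{Proof of Lemma~\ref{team}}
Fix a unit vector $\lambda\ge0$. Let $f_L$ be the maximum of $\lambda\cdot W(\Gamma,x)$ over $L$-step policies and states. Conditioning on the observations and the last state of the first $L$ periods gives $f_{L+L'}\le f_L+f_{L'}$. Hence $f_L/L$ converges to its infimum, which we call $\nu$.

Take an optimal pair for $L+1$ steps. Let $\Gamma_y$ be its continuation after the first observation pair $y$, and let $x'$ denote the state in the first period. Then
\[
f_L-C\le f_{L+1}\le C+\sum_{y,x'}\Pb(y,x')\,\lambda\cdot W(\Gamma_y,x').
\]
Each $\lambda\cdot W(\Gamma_y,x')$ is at most $f_L$, and the weights are bounded below by (A1). So $\lambda\cdot W(\Gamma_y,x')\ge f_L-C$ for all $y$ and $x'$. Repeating one such $\Gamma_y$ gives $f_{kL}\ge k(f_L-C)$. Therefore $L\nu\le f_L\le L\nu+C$, and $\Gamma_y$ is the required policy.

By Lemma~\ref{convex}, playing this policy gives $V_L\ge f_L-C$. Conversely, equip any strategy profile with optimal forecasts, and condition on the lotteries, the private randomizations and period $0$. What remains is a team policy, so $V_L\le f_L+C$. This proves \eqref{rate}. The functions $V_L/L$ are uniformly Lipschitz, so $\nu$ is continuous.

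If the partner always shares, agent $n$ can compute the forecasts she would make under any team policy, and by staying silent she pays nothing. She thus attains $b^n$. Her gain per period is bounded away from zero, by (F1) and because the rows of $B^{-n}$ are distinct.\qed

\section*{Proof of Lemma~\ref{score}}
Up to normalization of its rows,
\[
q_{\hat y}=Q_y\,\diag(B^n(\cdot,\hat y_b))\,\diag(\upsilon).
\]
Here $y$ is the word of pairs formed by $\hat y$ and $Y^{-n}$ on $a+1,\dots,b-1$, and $\upsilon$ is the normalized likelihood vector of the open periods. This vector lies in a compact set of positive vectors that does not depend on $r$.

Suppose that two claims gave the same matrix $q$. Cancel $\upsilon$ and multiply on the right by $\diag(B^{-n}(\cdot,y'))P$ for any letter $y'$. The result contradicts (A2). By compactness, the matrices of distinct claims are at distance at least some $\varsigma_m>0$ that does not depend on $r$.

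Let $\mathcal G$ be the conditioning information. Let $\pi(x)=\Pb(X_a=x\mid\mathcal G)$, and let $q^*(x,\cdot)$ be the law of $X_b$ given $X_a=x$ and $\mathcal G$. By \eqref{unbiased},
\[
\E[S^n_{a,b}(\hat y)\mid\mathcal G]=\sum_x\pi(x)\big(\|q^*(x,\cdot)\|^2-\|q_{\hat y}(x,\cdot)-q^*(x,\cdot)\|^2\big).
\]
The weights $\pi(x)$ are bounded below by (F1). By (F2), the matrix of the true claim is within $C\rho^r$ of $q^*$. Every other one is then at distance at least $\varsigma_m-C\rho^r$ from $q^*$. The lemma follows for large $r$.\qed

\section*{Proof of Lemma~\ref{dialogue}}
Suppose first that the states at the marks are independent, with known priors in $\K$.

\emph{The bits.} At a key, $Y^1$ and $Y^2$ are dependent, because their joint matrix has rank $|\X|\ge2$. Choose $\{0,1\}$-valued functions $F^1(Y^1)$ and $F^2(Y^2)$ of maximal covariance and, among these, of smallest total support. The covariance is positive, so neither is constant. Moreover, $F^n=1$ exactly when $\Pb(F^{-n}=1\mid Y^n)>\Pb(F^{-n}=1)$. Hence for key $i$ there is a threshold $\vartheta^n_i$ such that $\Pb(F^{-n}_i=1\mid Y^n)-\vartheta^n_i$ is strictly positive when $F^n_i=1$ and strictly negative when $F^n_i=0$.

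\emph{The scores.} Use hats for announced values, with $\hat O^2$ decoded from agent 2's announcements. For a large constant $\Theta$, put
\begin{align*}
T^2&=\log\Pb(\hat O^1\mid\hat O^2)+\Theta\sum_i\hat F^2_i(\hat F^1_i-\vartheta^2_i),\\
T^1&=\log\Pb(\hat O^2\mid\hat O^1)+\frac{\sum_i\hat F^1_i(\hat F^2_i-\vartheta^1_i)}{\Theta\,\Pb(\hat O^2\mid\hat O^1)}.
\end{align*}
Distinct values of $O^n$ give distinct laws of $O^{-n}$, because the columns of $B^n$ are nonproportional and $B^{-n}$ has full row rank. So each logarithmic term strictly favors the truth, with a margin that is uniform over the priors.

For agent 2 and large $\Theta$, each true bit is strictly optimal whatever he has announced before. Given true bits, a false first announcement makes $\hat O^2\ne O^2$ and strictly lowers the expected logarithmic term.

Now consider agent 1. Given her observations, the bits $F^2_i$ are independent, and each takes both values with probability at least $\min B^2$. For large $k_0$ their sum is as close to uniform on the cyclic group as we wish. Agent 2's first announcement then changes her belief about $O^2$ so little that the true $O^1$ remains strictly optimal for the logarithmic term. For large $\Theta$, it is strictly optimal for $T^1$.

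After she announces the true $O^1$, the conditional law of his remaining bits is proportional to their product law times $\Pb(O^2\mid O^1)$, where $O^2$ is the value that these bits would decode. The denominator in $T^1$ cancels this factor. Her remaining bits are thus evaluated under the product law, where each true bit is strictly optimal.

\emph{The actual law.} We have established finitely many strict inequalities, which persist under small changes of the joint law of the states at the marks. By compactness, finitely many choices of bits and scores cover all priors in $\K$, with a uniform margin and a uniform tolerance. Rescale so that the margin is $1$.

For each mark, use as prior the stationary law of its state conditioned on the $2d$ neighboring observation pairs. By (F2), the joint law of the states at the marks, given the observations at all other times, is within a factor $(1\pm C\rho^d)^{k_0+2}$ of the product of these priors. For large $d$ this is within the tolerance.\qed

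\section*{Proof of Lemma~\ref{neutral}}
Consider one cell, and fix the state $x$ at its anchor. Its outcome is $(z_k,y,x')$, where $y$ lists agent 2's observations after the anchor and $x'$ is the state at the next anchor. Let $\Pb^g$ be the law of the outcome under an admissible strategy $g$ of agent 1, and let $\Pb$ be its law under obedience. Call a function of the outcome \emph{neutral} if it has mean zero under every $\Pb^g$.

We claim that every $\Pb$-mean-zero function of $(z_k,x')$ equals $\E[\psi\mid z_k,x']$ for some neutral $\psi$. The spaces are finite dimensional. So it suffices to show that a function $h(z_k,x')$ which is orthogonal in $L^2(\Pb)$ to all neutral functions is constant. For such an $h$, duality gives real numbers $a_g$ with
\begin{equation}\label{span}
h\,\Pb=\sum_ga_g\Pb^g.
\end{equation}

A \emph{node} $w$ is a regular common history of the first $j\le L$ steps with no stop so far. Now let $y$ denote agent 2's observations up to $w$. Let $p_w(y,\tilde x)$ be the obedient probability of $w$, $y$ and state $\tilde x$ in the next period. Let $m_w(y,\tilde x)$ be the corresponding signed combination over $g$. We omit the factors $\zeta$ and $1-\zeta$, which are the same for all strategies.

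\emph{Step 1: $h$ is a function of the node.} Suppose the cell stops at $w$. Let $y_b$ be agent 2's observation at the probe, and let $o$ collect the open observations and $x'$. Then \eqref{span} reads
\[
\sum_{\tilde x}\big[m_w(y,\tilde x)-h(w,o)p_w(y,\tilde x)\big]\Pb(o\mid\tilde x)B^2(\tilde x,y_b)=0
\]
for all $y_b$. Since $B^2$ has full row rank and $\Pb(o\mid\tilde x)>0$, the bracket vanishes. So $h(w,o)$ has a value $h(w)$ independent of $o$, and
\begin{equation}\label{node}
m_w=h(w)p_w.
\end{equation}
If the cell ends at $w$ without a stop, then \eqref{span} and \eqref{node} show that $h$ again equals $h(w)$.

\emph{Step 2: a relation between consecutive nodes.} Let $w$ have $j<L$ steps. If $\Gamma$ cannot produce $w$, then $w$ has a single successor. Comparing total masses in \eqref{node} shows that $h$ has the same value there.

Otherwise both actions of agent 1 are admissible at $w$. Take any two successors $w_0,w_1$ with the same signal from agent 2, where agent 1 plays $a$ in $w_a$. Split $p_w=p_{w,0}+p_{w,1}$ and $m_w=m_{w,0}+m_{w,1}$ according to her action. Fix $y$ consistent with $w$ and with agent 2's action in these successors.

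The vectors $p_{w_a}$ and $m_{w_a}$ are obtained from $p_{w,a}(y,\cdot)$ and $m_{w,a}(y,\cdot)$ by the same positive diagonal likelihood matrix, followed by $P$. This map is invertible. So \eqref{node} at $w_a$ gives $m_{w,a}(y,\cdot)=h(w_a)p_{w,a}(y,\cdot)$. Adding over $a$ and using \eqref{node} at $w$ yields
\begin{equation}\label{child}
\sum_a\big[h(w_a)-h(w)\big]p_{w,a}(y,\cdot)=0.
\end{equation}

\emph{Step 3: both coefficients vanish.} Sum \eqref{child} over the state. Agent 2's rule ignores the prefix, so the prefix part of $y$ is arbitrary. Tensor powers of $B^2$ have full row rank. Therefore the identity holds conditionally on each state path $x_{1:\ell}$ of the prefix:
\[
\sum_{\text{patterns }\iota}\Pb(\iota\mid x_{1:\ell-1})\sum_a\big[h(w_a)-h(w)\big]\,p^\iota_a(x_\ell)=0.
\]
Here $p^\iota_a(x_\ell)$ is the probability of $w$, action $a$ and the rest of $y$, given the pattern $\iota$ and the state $x_\ell$.

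The functions $\Pb(\iota\mid\cdot)$ are the tensor products of the two linearly independent vectors $B^1(\cdot,y^\circ)$ and $1-B^1(\cdot,y^\circ)$. They are thus linearly independent, and each inner sum vanishes. For the pattern assigned to $(j,a)$ we have $p^\iota_a>0$ and $p^\iota_{1-a}=0$. Hence $h(w_a)=h(w)$. It follows that $h$ is constant, which proves the claim.

\emph{Step 4: construction of $\Psi$.} By the claim, for each $x$ there is a function $\psi_x$, equal to a neutral function plus a constant, with $\E[\psi_x\mid z_k,x']=\varphi(x,z_k,x')$. Let $y_k$ be agent 2's observations in cell $k$ after the anchor, and let $t_k$ be the time of anchor $k$. Put
\[
\Psi=\sum_{k<K}\sum_{x,x'}e^2_x(Y^2_{t_k})\,e^2_{x'}(Y^2_{t_{k+1}})\,\psi_x(z_k,y_k,x').
\]
It has bounded differences. Agent 2's anchor observations do not affect play in the cells. By \eqref{unbiased}, averaging over them turns term $k$ into $\psi_{\xi_k}(z_k,y_k,\xi_{k+1})$.

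Under obedience the cells are independent given $\xi$ and the stops, which gives the first assertion. Given $\xi_k$ and agent 1's history through anchor $k$, her play in cell $k$ is an admissible one-cell strategy. The conditional mean of term $k$ is then a function of $\xi_k$ alone, which gives the second assertion.\qed

\section*{Proof of Lemma~\ref{balance}}
Fix $z$ and drop it from the notation. Write $\E^n$ for conditional expectation given $\omega^n$. Constants $C_*$ do not depend on $K$ or $z$.

Consistency with $z$ constrains each agent's observations at each site separately. So the law of $(\xi,\omega)$ is proportional to a product of factors, one per site, drawn from a finite list. Factor $k$ depends on the observations $\omega_k$ at that site and on the adjacent anchor states. It is strictly positive for $\omega_k$ in a rectangle $\Omega^1_k\times\Omega^2_k$, and zero elsewhere.

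\emph{Step 1: concentration.} Let $f$ have bounded differences. Given $\xi$, the sites are independent. Given $\omega^n$, the sequence $\xi$ is a Markov chain whose forward and backward transition probabilities are bounded below. Two copies started from different states can thus be coupled after a geometric number of sites, in either direction. Consequently, changing the conditioning at one site moves the conditional mean of $f$ by at most $C_*$.

It follows that $\E^nf$ has bounded differences. It also follows that the martingale which reveals the sites in order has bounded increments. The Azuma--Hoeffding inequality \cite{BLM} gives
\begin{equation}\label{subg}
\log\mathbb Q\big(e^{a(f-\mathbb Q(f))}\big)\le C_*a^2K\qquad(a\in\mathbb R)
\end{equation}
for both $\mathbb Q=\Pb(\cdot\mid\xi)$ and $\mathbb Q=\Pb(\cdot\mid\omega^n)$. Combine this with $\mu(af)\le\KL(\mu\|\mathbb Q)+\log\mathbb Q(e^{af})$ and optimize over $a$. For every law $\mu$,
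\begin{equation}\label{transport}
|\mu(f)-\mathbb Q(f)|\le C_*\sqrt{K\,\KL(\mu\|\mathbb Q)}.
\end{equation}

\emph{Step 2: an entropy inequality.} Let $\mu$ be a law of $\omega$, and adjoin $\xi$ through the kernel $\Pb(\xi\mid\omega)$. Write $\KL_\mu(A\mid B)$ for the relative entropy of $\mu(A\mid B)$ with respect to $\Pb(A\mid B)$, averaged under $\mu$. Put $\Delta^n(\mu)=\KL_\mu(\omega^{-n}\mid\omega^n)$. We claim that for every $\eta>0$ there is $C_\eta\ge1$, independent of $K$, with
\begin{equation}\label{tensor}
\KL_\mu(\omega\mid\xi)\le\eta(K+1)+C_\eta\big(\Delta^1(\mu)+\Delta^2(\mu)\big).
\end{equation}

First take one site and one of its finitely many positive reference laws. If both conditional relative entropies vanish, the density is a function of each coordinate alone, so it equals $1$. Their sum is therefore bounded below on the compact set of laws with relative entropy at least $\eta$. This gives the one-site inequality, with additive term $\eta$.

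Apply it to $\mu(\omega_k\mid\omega_{<k},\xi)$ and sum over $k$ by the chain rule. To obtain \eqref{tensor}, it remains to note that
\begin{align*}
\sum_k\KL_\mu(\omega^{-n}_k\mid\omega^n_k,\omega_{<k},\xi)
&\le\sum_k\KL_\mu(\omega^{-n}_k\mid\omega^n,\omega^{-n}_{<k},\xi)\\
&=\KL_\mu(\omega^{-n}\mid\omega^n,\xi)\le\KL_\mu(\omega^{-n},\xi\mid\omega^n)=\Delta^n(\mu).
\end{align*}
The first inequality is convexity, since the reference kernel is the same on both sides.

\emph{Step 3: iteration.} Put $h^n_0=0$ and $h^n_{j+1}=\E^n[2G^n+h^{-n}_j]$. For an even integer $J$, let $s^n=J^{-1}\sum_{j<J}h^n_j$. By Step 1, $s^n$ has bounded differences for fixed $J$. Telescoping gives
\[
\E^n[2G^n+s^{-n}]-s^n=h^n_J/J.
\]

Fix $\omega$, and let $\mu_0$ be the point mass at $\omega$. Let $n_1=n,\ n_2=-n,\dots$ alternate. Obtain $\mu_i$ from $\mu_{i-1}$ by keeping $\omega^{n_i}$ and redrawing the other coordinate from $\Pb(\cdot\mid\omega^{n_i})$. Then
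\[
h^n_J(\omega^n)=2\sum_{i=1}^J\mu_i(G^{n_i}).
\]
For $i\ge1$ we have $\Delta^{n_i}(\mu_i)=0$ and
\[
\kappa_i:=\Delta^{n_{i+1}}(\mu_i)=\KL(\mu_i\|\Pb)-\KL(\mu_{i+1}\|\Pb).
\]
Hence $\sum_i\kappa_i\le\KL(\mu_0\|\Pb)\le C_*K$. For odd $i$, write
\[
\mu_i(G^{n_i})+\mu_{i+1}(G^{n_{i+1}})=\mu_i(G^1+G^2)+(\mu_{i+1}-\mu_i)(G^{n_{i+1}}).
\]
Bound the first term by \eqref{transport} conditionally on $\xi$, using the hypothesis and \eqref{tensor}. Bound the second by \eqref{transport} conditionally on $\omega^{n_{i+1}}$. The total is at most $C_*\sqrt{K(\eta K+C_\eta\kappa_i)}$ in absolute value. By Jensen's inequality,
\[
|h^n_J|/J\le C_*K\sqrt{\eta+C_\eta/J},
\]
where $C_*$ depends on neither $\eta$ nor $J$. Choose $\eta$ small and then $J$ large.\qed

\section*{Proof of Theorem~\ref{enforce}}
It suffices to prove part 1) with $C\eps K$ in place of $\eps K$, since $C$ depends only on the source and the costs. We take $K\ge1/\eps$.

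\emph{Step 1: the transfers.} Let $\gamma_0=\gamma_{L+\ell+1}$ be the margin from Lemma~\ref{score}, and define $\Lambda$ by $\Lambda\gamma_0=1+(\Lambda_0+2)/\zeta$. Put
\[
G^n=\Lambda\sum_{\text{stopped cells}}S^n_{\text{anchor},\,\text{probe}}+\one_{\{n=1\}}\Psi.
\]
Given $(z,\xi)$, the mean of the truthful scores of cell $k$ is a function of $(\xi_k,z_k,\xi_{k+1})$. By Lemma~\ref{neutral}, we can choose $\Psi$ so that $\E[G^1+G^2\mid z,\xi]=0$. Take $s^1,s^2$ from Lemma~\ref{balance}, and put
\[
D^n=2G^n+s^{-n},\qquad\bar D^n=\E[D^n\mid z,\omega^n],\qquad\chi(u)=\max\{|u|-\eps K,0\}.
\]

Let $\mathbb Q_x$ be the obedient law of $\omega^{-n}$ given $X_\alpha=x$, the observations $Y^n_{\alpha+1:\beta}$, and the common history from $\alpha$ through period $\beta+r'$. The additional conditioning acts only through $\xi_0$ and $\xi_K$, by factors bounded above and below. So $\mathbb Q_x\le C\,\Pb(\cdot\mid z,\omega^n)$. By \eqref{subg}, for all large $K$,
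\[
\mathbb Q_x\big(\chi(D^n-\bar D^n)\big)\le1,
\]
uniformly in the conditioning data and in $r'$.

Let $m_x$ minimize $\mathbb Q_x(\chi(D^n-m))$ over $m\in\mathbb R$. The minimum is at most $1$, so $|m_x-\bar D^n|\le2\eps K+2$. With \eqref{rent}, this gives $|m_x-s^n|\le5\eps K$. Define the penalty
\[
\Pi^n=\sum_xe^{-n}_x(Y^{-n}_\alpha)\,\chi(D^n-m_x).
\]
Since $\chi$ is $1$-Lipschitz and the weights sum to one,
\begin{equation}\label{pen}
|\Pi^n-\chi(D^n-s^n)|\le C\eps K.
\end{equation}

Let $R^n=S^n_{\alpha,\beta}+C_1\eps K\,T^n$, where the score uses the $r'$ open periods after $\beta$ and the constant $C_1$ is chosen in Step 3. When $n$ speaks first, set
\begin{equation}\label{transfers}
M^n=D^n-\Pi^n+R^n,\qquad M^{-n}=-s^n+R^{-n}.
\end{equation}
All private observations in these formulas, including those that determine $m_x$, are replaced by their reported or announced values. Thus $M^1$ and $M^2$ are functions of the common history.

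\emph{Step 2: budget.} We have $u-\chi(u)\le\eps K$ for all $u$. So \eqref{pen} gives $M^1+M^2\le C\eps K$ on every regular history. Under obedience and the stationary prior, $\E(D^n-s^n)\ge-\eps K$ by \eqref{rent}, and $\E\Pi^n\le1$ by \eqref{unbiased}. Hence $\E(M^1+M^2)\ge-C\eps K$. Subtracting from each $M^n$ its mean gives part 1) and does not affect incentives.

\emph{Step 3: the dialogue.} For part 2), it suffices to consider a pure admissible strategy of agent $n$. Apart from $T^n$, her announcements in the dialogue affect her transfer only through $\Pi^n$ and $S^n_{\alpha,\beta}$. By \eqref{pen}, this effect is at most $C\eps K$.

Before the dialogue, the partner has not used his observations at the marks, so Lemma~\ref{dialogue} applies. Choose $C_1$, depending only on the source, so that a first false announcement loses at least $1$ in total. Making her dialogue truthful then raises $\E M^n$ by at least the probability of a false announcement. From now on, we assume that it is truthful.

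\emph{Step 4: actions and reports.} The term $s^{-n}$ depends only on $z$ and the partner's true report. It enters her transfer with opposite signs for the two outcomes of the coin, so it cancels. Neither $\E T^n$ nor, for $n=1$, $\E\Psi$ depends on her strategy. It remains to compare the cell scores, $S^n_{\alpha,\beta}$ and $\Pi^n$ with their obedient values. We do so on the same states, observations and lotteries.

Let $N'$ be the number of stopped cells in which, when she speaks first, she misreports an observation after the anchor. A disobedient step is followed at once by a stop with probability $\zeta$, and her report on that cell must then be false. Hence $\E N'\ge\zeta\,\E N$.

When she speaks first, her report does not depend on the partner's observations at anchors and probes. The factor $2$ in $D^n$ cancels the probability $\frac12$ of speaking first. So, by Lemma~\ref{score}, she loses at least $\Lambda\gamma_0\E N'$ on the cell scores.

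In either order, her report does not depend on $Y^{-n}_\alpha$ or $Y^{-n}_\beta$. For large $r'$, Lemma~\ref{score} shows that she loses at least $\gamma'\,\Pb(\text{false report})$ on $S^n_{\alpha,\beta}$. Here $\gamma'>0$ depends on $K$ and not on $r'$.

For the penalty, suppose that she speaks first. Let $\mathcal H$ be generated by the lotteries, all her observations, and the common history of the \emph{obedient} run up to the reports. The event $\mathcal B=\{N+N'\ge1\}$ belongs to $\mathcal H$, because the two runs agree until she first disobeys. Given $\mathcal H$ and $X_\alpha=x$, the law of $\omega^{-n}$ is within a factor $1\pm C\rho^{r'}$ of $\mathbb Q_x$, by the Markov property at $\alpha$ and by (F2). By \eqref{unbiased}, in both runs
\[
\E[\Pi^n\mid\mathcal H]=\sum_x\Pb(X_\alpha=x\mid\mathcal H)\,\E[\chi(D^n-m_x)\mid\mathcal H,X_\alpha=x].
\]
This is nonnegative in the deviating run. In the obedient run it is at most $2$ for large $r'$. So on $\mathcal B$ she saves at most $2$.

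Outside $\mathcal B$, the variable $D^n$ is the same in both runs. A false report then only replaces the numbers $m_x$ by other $\mathcal H$-measurable numbers. The true $m_x$ is optimal under $\mathbb Q_x$. So she saves at most $C_K\rho^{r'}$, where $C_K$ does not depend on $r'$, and she saves nothing if her report is true.

Since she speaks first with probability $\frac12$, her total advantage is at most
\[
-\Lambda\gamma_0\E N'+\E N+\E N'-(\gamma'-C_K\rho^{r'})\,\Pb(\text{false report}).
\]
For large $r'$, this is at most $-(\Lambda_0+1)\E N-\frac12\gamma'\,\Pb(\text{false report})$. Together with Step 3, this proves part 2) with $\gamma=\min\{1,\gamma'/2\}$.\qed

\section*{Proof of Theorem~\ref{folk}}
\emph{Step 1: the upper bound.} The three sets are nested and contain $0$. For any profile and any unit $\lambda\ge0$, summation by parts and \eqref{rate} give
\[
\lambda\cdot U_\delta\le(1-\delta)^2\sum_{L\ge1}\delta^{L-1}V_L(\lambda)\le\nu(\lambda)+C(1-\delta).
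\]
Every limit point of nonnegative payoffs therefore lies in $\F$.

The vectors $(b^1,-c^2)$ and $(-c^1,b^2)$ satisfy all the inequalities $\lambda\cdot v\le\nu(\lambda)$. If $\F$ contains a nonzero point, then that point, or a mixture of it with one of these vectors, is strictly positive. In that case $\F$ has nonempty interior and $\nu(\lambda)>0$ for all nonzero $\lambda\ge0$. Conversely, if $\nu$ is positive in all these directions, then by continuity $\F$ contains a strictly positive point. This proves the last assertion of the theorem.

Since $\F$ is compact and convex, it remains to approximate each interior point $v$ by PBE payoffs. Take a closed disc $\mathbb D$ centered at $v$, and $\eps>0$, such that the $4\eps$-neighborhood of $\mathbb D$ lies in $\F$.

\emph{Step 2: cycles.} Put $\theta=\sqrt{1-\delta}$ and $\tau_0=\lceil\theta^{-1/2}\rceil$. Play is divided into \emph{cycles}, each starting with $\tau_0$ silent periods. A \emph{plain} cycle continues with a fixed action pair for $\lceil1/\theta\rceil$ periods. A \emph{monitored} cycle continues with blocks of a fixed design. After each block, with probability $\theta$, that block is reviewed and the cycle ends.

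Let $\tau$ be the length of a cycle. Let $\bar T$ be the mean block length, with $\bar T=1$ for a plain cycle. Then $1-\E\delta^\tau=(\bar T+o(1))\theta$ as $\delta\to1$. Let $\mathbf r$ be the expected discounted reward vector of one obedient cycle under the stationary prior, and put
\[
\mathbf u=\frac{(1-\delta)\,\mathbf r}{1-\E\delta^\tau}.
\]
We now assign to each unit vector $\lambda\in\mathbb R^2$ one of finitely many designs, so that
\begin{equation}\label{drift}
\lambda\cdot(\mathbf u-w)\ge2\eps-o(1)\qquad\text{for all }w\in\mathbb D.
\end{equation}

By Lemma~\ref{team}, three plain cycles give $\mathbf u\to0$, $(b^1,-c^2)$ and $(-c^1,b^2)$. Since $4\eps\le w^n\le b^n-4\eps$, these cover every $\lambda$ with a nonpositive coordinate, with margin $4\eps$. They therefore also cover a neighborhood of those directions.

A compact arc of strictly positive directions remains. For $\lambda$ in this arc, build a cell from the policy of Lemma~\ref{team}, with $r=r_{L+\ell+1}$. Given no stop, the steps agree with $\Gamma$ with probability at least $1-1/L$. Using the forecasts of $\Gamma$ in Lemma~\ref{convex}, we see that the cell has weighted expected reward at least $L\nu(\lambda)-C$. Choose $\zeta$ so small that stops change its mean length and reward by at most $1$. Since $\ell=O(\log L)$, for large $L$ we get
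\[
\lambda\cdot\mathbf u\ge\nu(\lambda)-\eps-o(1).
\]
By continuity and compactness, finitely many cells give \eqref{drift} on the arc. For each of them, apply Theorem~\ref{enforce} with this $\eps$ and with the constant $\Lambda_0$ of Step 5, which depends only on the cell and the game. All designs are now fixed independently of $\delta$.

\emph{Step 3: the strategies.} Each cycle starts with a public promise $w\in\mathbb D$. The first promise is $v$. The agents play the cycle assigned to $\lambda=(w-v)/\|w-v\|$, with $\lambda$ arbitrary if $w=v$. The next promise is
\begin{equation}\label{update}
w'=w+\frac{1-\E\delta^\tau}{\E\delta^\tau}(w-\mathbf u)+\theta\,\delta^{\sigma-\tau}\Big(\frac{M^1}{\lambda^1},\frac{M^2}{\lambda^2}\Big).
\end{equation}
Here $\sigma$ is the time within the cycle at which the reviewed block starts. The last term is absent in plain cycles. After any irregular common history, both agents stay silent forever.

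We have $\|w'-w\|=O(\theta)$. Also $K\le\bar T$, and $\tau-\sigma$ is bounded. So \eqref{drift} and part 1) of Theorem~\ref{enforce} give $\lambda\cdot(w'-w)\le-\eps\theta/2$ for $\delta$ near one. Therefore
\[
\|w'-v\|^2\le\|w-v\|^2-\eps\theta\|w-v\|+O(\theta^2),
\]
and $w'\in\mathbb D$ for small $\theta$.

Under the stationary prior, the reviewed block starts from the stationary law whatever the value of $\sigma$. Hence $\E[\delta^\sigma M^n]=0$, and
\begin{equation}\label{promise}
w=(1-\delta)\,\mathbf r+\E[\delta^\tau w'].
\end{equation}

\emph{Step 4: true continuation values.} At the start of a cycle, after any admissible history, agent $n$ holds some belief about the current state. Given $w$, nothing else in her past matters, because the partner's play in a block depends only on data from that block.

Couple the cycle started from her belief with the stationary one. With probability $1-C\rho^{\tau_0/2}$, the states and observations agree from the middle of the initial silence on. On that event the common histories agree. By Birkhoff's theorem, her posteriors after the silence then differ by at most $C\rho^{\tau_0/2}$.

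Her gain is the expectation of a difference of entropies of her posteriors. So, by (F1), the $n$th coordinate of \eqref{promise} holds under her belief up to an error $C\rho^{\tau_0/2}$. Iterating over cycles shows that her \emph{unnormalized} value from obedience at the start of a cycle is
\begin{equation}\label{value}
\frac{w^n}{1-\delta}+O\Big(\frac{\rho^{\tau_0/2}}{(1-\delta)^2}\Big)=\frac{w^n}{\theta^2}+o(1),
\end{equation}
uniformly over histories. In particular, the normalized payoff of the profile tends to $v$.

\emph{Step 5: no deviation pays.} An inadmissible action leaves agent $n$ an unnormalized value of at most $\log|\X|$. She could instead finish the cycle admissibly and then obey. The rest of the cycle has mean length $O(1/\theta)$. So, by \eqref{value}, this yields at least $(4\eps-o(1))/\theta^2$. Hence only admissible strategies need be considered.

Rewards are bounded and discounted, so the one-deviation principle applies with blocks as stages. It suffices to consider a deviation within one block and its possible review, followed by obedience. Couple this run with the obedient one on the same states, observations and lotteries, and discount to the start of the block. Let $N$ be as in Theorem~\ref{enforce}. Let $\varpi$ be the probability that she disobeys at some time, given that the block is reviewed. Her advantage has three parts.

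\emph{(a) The blocks of this cycle.} In each cell in which she obeys, her record of the cell is the same in both runs. Her posteriors in that cell are obtained from her belief at its start by the same nonnegative matrices. Their projective distance thus does not grow within the cell, and it contracts by $\rho$ from one cell to the next. The same holds for marks and closing anchors. After a cell in which she disobeys, the distance is at most $C$.

By (F1), her rewards over all blocks of the cycle differ by at most $\Lambda_0N$. The constant $\Lambda_0$ depends only on the maximal cell length and the game. In particular, it does not depend on $K$, on the transfers or on $\delta$.

\emph{(b) The review.} It has bounded length. It follows the $j$th block after the present one with probability at most $\theta$, and her rewards in it then differ by $O(\rho^j)$. They do not differ at all unless she has disobeyed. This part is $O(\theta)\varpi$.

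\emph{(c) Later cycles.} If the present block is not reviewed, then $w'$ is the same in both runs. It is reviewed with probability $\theta$. By \eqref{update} and \eqref{value}, this part equals
\[
\frac1{\lambda^n}\big(\E^gM^n-\E^{\rm obedient}M^n\big)+o(1)\varpi.
\]

Since $0<\lambda^n\le1$, Theorem~\ref{enforce} bounds the sum of the three parts by $(-\gamma+o(1))\varpi$. This is nonpositive for $\delta$ near one. The profile is therefore a Nash equilibrium.

\emph{Step 6: perfection.} Consider a history of agent $n$ whose common part is regular and at which she has already disobeyed. There, let her play an optimal continuation against the partner's strategy. One exists, because her problem is discounted and has finitely many relevant outcomes in each period. These histories are never reached when she follows her strategy, whatever her partner does. So the change affects neither the payoffs nor his incentives.

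Use Bayes' rule wherever it applies, and the signaling-free beliefs of \cite{NPK} where it does not. Histories with a regular common part at which she has always obeyed have positive probability, so the Nash property gives sequential rationality there. After an irregular common history the partner is silent forever, and silence is optimal under every belief. The resulting assessment is a PBE.\qed

\section*{Proof of Proposition~\ref{example}}
Suppose that both strategies depend only on the common history, as CGT strategies do. An action then reveals nothing about the state, so agent $n$'s gain at $t$ is at most $\Pb(A^{-n}_t=1)\log2$. Let $a^n$ be her discounted transmission frequency. Nonnegative payoffs require $c^1a^1\le a^2\log2$ and $c^2a^2\le a^1\log2$. These force $a^1=a^2=0$, which proves part 1).

For fixed $p$, the proof of Proposition~\ref{generic} gives (A2) for $\eta\ne\frac12$ close to $\frac12$. Each forbidden equality is therefore a nontrivial polynomial equation in $\eta$, and (A1) and (A2) hold outside a countable set. By Theorem~\ref{folk}, it remains to show that $\nu$ is positive for small $\eta$.

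Put $\kappa=\log\frac p{1-p}$, $D=(2p-1)\kappa<\kappa$ and $k=\lceil\kappa^{-1}\log(1/\eta)\rceil$. Fix an integer $J$ with $(J-1)D\ge2\kappa$, and let $m=(J+1)k$. Use the stationary prior and windows of $m+1$ periods. Agent 1 is always silent. Agent 2 transmits only in the last period of a window, and only on the event $E$ that his preceding observations in the window were $0^{Jk}1^k$.

We bound $\Pb(E)$ by classifying the state paths on the first $m$ periods. Each mismatch with the observed word costs a factor $e^{-\kappa}$, and $e^{-k\kappa}\le\eta$.
\begin{itemize}
\item Constant paths contribute at most $\eta p^m$.
\item A single upward flip at offset $j$ from the observed change contributes at most $\eta p^me^{-\kappa|j|}$.
\item Paths with a single downward flip contribute at most $m\eta^2p^m$.
\item Paths with two or more flips contribute at most $(m\eta)^2p^m$.
\end{itemize}
So $\Pb(E)=O(\eta p^m)$. The path $0^{Jk}1^{k+1}$ alone contributes at least $\frac12\eta(1-\eta)^mp^m$. Its probability given $E$ is therefore bounded away from zero as $\eta\to0$.

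Agent 1's odds on state $1$ at the start of the window are at most $1/\eta$. Each prediction step adds at most $2\eta$ to them. Let $\mathrm{LR}_t$ be the likelihood ratio of her observation at position $t$ of the window. Just before she takes account of the last signal, her odds are at most
\[
\eta^{-1}\prod_{t=0}^m\mathrm{LR}_t+2\eta\sum_{s=1}^m\prod_{t=s}^m\mathrm{LR}_t.
\]
Given $E$ and the path $0^{Jk}1^{k+1}$, the variables $\log\mathrm{LR}_t$ are independent and bounded. Their mean is $-D$ before the flip and $D$ after it. With probability tending to one, her odds are therefore at most $e^{-k(\kappa-D)/2}$, although the state is $1$.

The event $E^c$ contributes a nonnegative amount to her gain in the last period $t$ of the window. That gain is thus at least
\[
\E\big[\one_E\big(-\log\Pb(X_t\mid I^1_t,Y^1_t)\big)\big]-\Pb(E)\log2\ \ge\ g_\eta\,\Pb(E),
\]
where $g_\eta$ is a positive constant multiple of $\log(1/\eta)$.

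With $a=\Pb(E)/(m+1)$, this profile has long-run rewards at least $a(g_\eta,-c^2)$. Its mirror image has long-run rewards at least $a(-c^1,g_\eta)$. Once $g_\eta>\max\{c^1,c^2\}$, the average of these two vectors is strictly positive. Hence $\nu(\lambda)>0$ for every nonzero $\lambda\ge0$.\qed

\end{document}
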